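\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{\Large\textbf{Tail Tests in Stochastic Frontier Models\\ with a Growing Number of Order Statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horrace and Wang (2020) test for thin-tailed noise in the stochastic frontier model by approximating a fixed number $k$ of the largest residuals by an extreme value law. We determine how fast $k$ may grow with the sample size $n$ when the distribution of inefficiency is unrestricted. With normal noise, the approximation to the largest errors holds in total variation if and only if $k=o(\log^2 n)$. The residual-based test nevertheless controls size for every $k=o(n)$, and it is consistent as soon as $k\to\infty$. Among noise densities proportional to $\exp(-|t|^p)$, this freedom in $k$ holds exactly for $1\le p\le 2$, that is, from the Laplace to the normal. For $p>2$ the exact range is $k=O((\log n)^{4/p})$. For fixed $k$, we give a necessary and sufficient condition on the noise, which corrects and extends the original limit theorem.
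\end{abstract}

\section{Introduction}

Empirical work in stochastic frontier analysis (SFA) usually follows Aigner et al.\ (1977) and writes the regression error as $Z=W-U$, where $W$ is noise and $U\ge0$ is inefficiency. The noise is most often taken to be normal, and sometimes Laplace (Horrace and Parmeter, 2018). Horrace and Wang (2020), henceforth HW, propose a diagnostic for these choices.\footnote{All references to statements and tables in HW are to the arXiv version of June 2020.} Their main result states that, for fixed $k$, the $k$ largest errors or residuals converge to the joint extreme value (EV) law with the tail index $\xi$ of $W$. This leads to a likelihood ratio test of $\xi=0$ against $\xi>0$.

The fixed-$k$ approach comes from M\"uller and Wang (2017), and Ji et al.\ (2026) have recently applied it to binary choice models. It does not produce a consistent test, and it does not say which values of $k$ are safe. For a directly observed sample, Falk and Marohn (1993) relate the accuracy of the EV approximation with growing $k$ to the rate in the von Mises conditions; see also Reiss (1989). Tests with growing $k$ are available under second-order conditions that restrict $k$ (Neves and Fraga Alves, 2007). In SFA such conditions would concern $Z$, and hence the unknown law of $U$. Existing results on the effect of $U$ are first-order tail results (Hashorva et al., 2010; D\k{e}bicki et al., 2018).

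We find the exact ranges of $k$ in terms of the noise alone. For noise with density proportional to $\exp(-|t|^p)$ and $k=o(n)$, Table 1 gives the necessary and sufficient condition for each conclusion to hold for every distribution of $U$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline\hline
Noise & EV approximation & Size control\\ \hline
$0<p<1$ & $k=o(\log^2n)$ & $k=o(\log^2n)$\\
$p=1$ (Laplace) & no restriction & no restriction\\
$1<p\le2$ (normal at $p=2$) & $k=o(\log^2n)$ & no restriction\\
$p>2$ & $k=O((\log n)^{4/p})$ & $k=O((\log n)^{4/p})$\\ \hline
\end{tabular}
\caption{Exact ranges of $k$ among sequences with $k=o(n)$.}
\end{table}

The reason for the change at $p=2$ is as follows. The slope of the hazard rate of $Z$ is an average slope of the hazard rate of $W$, minus a variance due to $U$. Conditionally on a large value of $Z$, inefficiency is close to its lower bound when $p>1$. For $1<p\le2$ this makes the variance negligible, whatever the law of $U$. The hazard of $Z$ then eventually increases, and the error in the EV approximation only makes the test conservative. For $p>2$ the variance can dominate, and a true null can be rejected with probability approaching one along a subsequence.

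Section 2 states the results. Section 3 compares them with the simulations in HW, and Section 4 concludes. Proofs are in Appendix A.

\section{Tests of Tail Behavior with Growing $k$}

Section 2.1 treats the EV approximation when $Z$ is observed. Section 2.2 passes to regression residuals, and Section 2.3 studies the test. Throughout, $k=k_n$ is nonrandom with $3\le k=o(n)$, and $m=k-1$. The distribution of the data does not change with $n$.

\subsection{The case with no covariates}

Let $Z_i=W_i-U_i$, $i=1,\dots,n$, have order statistics $Z_{(1)}\ge\dots\ge Z_{(n)}$, and put
\[
\mathbf Z_+=(Z_{(1)},\dots,Z_{(k)})^\intercal,\qquad
\mathbf Z_+^*=\frac{\mathbf Z_+-Z_{(k)}}{Z_{(1)}-Z_{(k)}}.
\]
We write $F$, $\bar F=1-F$, $f$ and $h=f/\bar F$ for the distribution function, survival function, density and hazard rate of $W$. A subscript $Z$ marks the same objects for $Z$.

\paragraph{Assumption 1}
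\begin{description}
\item (i) The pairs $(U_i,W_i)$ are i.i.d., with independent components.
\item (ii) $U_i\ge0$, and $\bar F(t)>0$ for all $t$.
\end{description}

Let $\mathcal D(G_\xi)$ be the domain of attraction of the EV distribution with index $\xi$. Put $v_\xi(x)=(e^{\xi x}-1)/\xi$, with $v_0(x)=x$. The joint EV law is the law of
\[
\mathbf V_+=\big(v_\xi(-\log\Gamma_1),\dots,v_\xi(-\log\Gamma_k)\big)^\intercal,
\]
where the $\Gamma_j$ are partial sums of i.i.d.\ standard exponential variables. Its self-normalized version is $\mathbf V_+^*$. The conclusion of Proposition 1 in HW is that there are $a_n>0$ and $b_n$ with
\begin{equation}\label{fixed}
(\mathbf Z_+-b_n)/a_n\overset{d}{\to}\mathbf V_+\quad\text{for each fixed }k.
\end{equation}
We first settle when this holds. Let $\mu(t)=\E[W-t\mid W>t]$.

\begin{proposition}\label{p1}
Suppose Assumption 1 holds and $F\in\mathcal D(G_\xi)$. If $\xi>0$, then \eqref{fixed} holds for every law of $U$. If $\xi=0$, then \eqref{fixed} holds for every law of $U$ if and only if
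\begin{equation}\label{osc}
\mu(t+u)/\mu(t)\to1\quad\text{as }t\to\infty\text{ and }u\downarrow0\text{ jointly}.
\end{equation}
If \eqref{osc} fails, then \eqref{fixed} fails for some $U$ with values in $[0,1]$.
\end{proposition}

No moment of $U$ and no density of $W$ is needed. D\k{e}bicki et al.\ (2018, Theorem 1.1) show that a Gumbel tail with a regularly varying auxiliary function is preserved by any bounded independent factor. Applied to $e^We^{-U}$, this gives a special case of the sufficiency part, and our proof of that part follows their localization argument.

Condition \eqref{osc} holds for normal and Laplace noise. It does not follow from Assumption 1 of HW. The density proportional to $\exp(-e^{t^2})$ meets all their conditions, but it has $\mu(t)\sim e^{-t^2}/(2t)$, so that $\mu(t+1/t)/\mu(t)\to e^{-2}$. Their proposition therefore needs an additional hypothesis when $\xi=0$.\footnote{Their proof uses $nf(a_nv+b_n)\to0$. This also fails for normal and Laplace noise, where Proposition \ref{p1} shows that the conclusion is still correct.}

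We now let $k$ grow. With $d_{TV}$ denoting the total variation distance between laws, define
\[
\Delta_n=\inf_{a>0,\,b}d_{TV}\big((\mathbf Z_+-b)/a,\ \mathbf V_+\big),\qquad
\Delta_n^*=d_{TV}(\mathbf Z_+^*,\mathbf V_+^*)\le\Delta_n,
\]
where $\mathbf V_+$ has the tail index of $W$. For $p>0$, $p\ne1$, we say that $W$ has a \emph{tail of order $p$} if $h$ is continuously differentiable for large $t$ and, for some $c>0$,
\[
h(t)\sim ct^{p-1},\qquad h'(t)\sim c(p-1)t^{p-2}.
\]
A tail of order $1$ means that $h$ is eventually constant. All these tails have $\xi=0$. A density proportional to $\exp(-|t|^p)$ has a tail of order $p$.\footnote{For $p\neq1$, integration by parts gives $h(t)=pt^{p-1}+(p-1+o(1))/t$, and $h'=h\,(h+f'/f)$.}

\begin{proposition}\label{p2}
Suppose Assumption 1 holds.
\begin{description}
\item (i) If $W$ has a tail of order $1$, then $\Delta_n\to0$ for every law of $U$.
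\item (ii) If $W$ has a tail of order $p\le2$, $p\ne1$, then for each law of $U$, $\Delta_n\to0$ if and only if $k=o(\log^2n)$.
\item (iii) If $W$ has a tail of order $p>2$, then $\Delta_n\to0$ holds for every law of $U$ if and only if $k=O((\log n)^{4/p})$.
\item (iv) If $W$ is Student-$t$ with $\nu>0$ degrees of freedom, and $\Var U$ is finite and different from $\nu/(\nu+2)$, then $\Delta_n\to0$ if and only if $k=o(n^{4/(\nu+4)})$.
\end{description}
All four statements also hold with $\Delta_n^*$ in place of $\Delta_n$.
\end{proposition}

Within these ranges, every test based on $\mathbf Z_+^*$ may be calibrated from the EV law.

\subsection{The case with covariates: SFA}

Consider the frontier model
\[
Y_i=c_0+\mathbf X_i^\intercal\beta_0+Z_i.
\]

\paragraph{Assumption 2}
\begin{description}
\item (i) Assumption 1 holds, $(\mathbf X_i,U_i,W_i)$ is i.i.d., and $W_i$ is independent of $(\mathbf X_i,U_i)$.
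\item (ii) $\E\|\mathbf X_i\|^q<\infty$ for some $q>2$.
\item (iii) The estimator $\hat\beta$ satisfies $\hat\beta-\beta_0=O_p(n^{-1/2})$.
\end{description}

Inefficiency may depend on the covariates, and $\hat\beta$ may be computed from the same sample. Parts (ii) and (iii) are a moment version of the sufficient condition that HW give for their Assumption 2(v) under normal noise. Independence of $W_i$ and $\mathbf X_i$ is an addition to their conditions, and we use it only when $k\to\infty$.

The intercept cancels from all self-normalized statistics, so we set $\hat Z_i=Y_i-c_0-\mathbf X_i^\intercal\hat\beta$. Hats denote quantities computed from these residuals.

\begin{proposition}\label{p3}
Suppose Assumption 2 holds.
\begin{description}
\item (i) Whenever \eqref{fixed} holds with $\xi\ge0$, it also holds for $\hat{\mathbf Z}_+$.
\item (ii) For each model in Proposition \ref{p2} and every $k=o(n)$, the angle between $\hat{\mathbf Z}_+^*$ and $\mathbf Z_+^*$ is $o_p(k^{-1/2})$. In the ranges of $k$ given there, $\hat{\mathbf Z}_+^*$ and $\mathbf V_+^*$ can therefore be coupled so that the angle between them is $o_p(k^{-1/2})$.
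\end{description}
\end{proposition}

Residual-based EV theory commonly requires the largest estimation error, suitably scaled, to be $o_p(k^{-1/2})$; see Girard et al.\ (2021). With unbounded covariates, that requirement restricts $k$. We avoid it by treating the threshold $\hat Z_{(k)}$ separately from the residuals above it.

\subsection{Size and power of the test}

For nonzero $\mathbf y\in[0,\infty)^m$, define the scale-invariant function
\begin{equation}\label{T}
T(\mathbf y)=\frac{(\sum_jy_j)^m}{(m-1)!}\int_0^1\!\!\int_0^\infty s^{m-1}\prod_{j=1}^m(1+\zeta sy_j)^{-1-1/\zeta}\,ds\,d\zeta .
\end{equation}
Let $\mathbf S=(Z_{(j)}-Z_{(k)})_{j\le m}$. The test of HW, with their uniform weight on $(0,1)$, is
\[
\hat\varphi_n=\mathbf 1[T(\hat{\mathbf S})>\mathrm{cv}(k,\alpha)].
\]
Here $\alpha\in(0,1)$, and $\mathrm{cv}(k,\alpha)$ is the $1-\alpha$ quantile of $T$ evaluated at $m$ i.i.d.\ standard exponential variables. We change neither the statistic nor the critical value. The case without covariates is included by taking $\mathbf X_i=0$.

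\paragraph{Assumption 3}
The hazard $h$ is continuously differentiable for large $t$, and there is $C<\infty$ such that, for all large $t$,
\begin{description}
\item (i) $0\le h'(t+u)\le Ch'(t)$ for all $u\ge0$;
\item (ii) $h'(t)\le Ch'(t+u)$ for $0\le u\le1$.
\end{description}

This covers normal, Laplace and logistic noise, and every tail of order $p\in[1,2]$.

\begin{proposition}\label{p4}
Suppose Assumption 2 holds, with an arbitrary law of $U$.
\begin{description}
\item (i) Under Assumption 3, $\limsup_n\E\hat\varphi_n\le\alpha$ for every $k=o(n)$.
\item (ii) If $F\in\mathcal D(G_\xi)$ with $\xi>0$, then $\E\hat\varphi_n\to1$ whenever $k\to\infty$ and $k=o(n)$.
\end{description}
\end{proposition}

Thus the test remains valid far beyond the range in which the approximation behind it is accurate. The last result gives the rejection probability under the null and shows that the interval $1\le p\le2$ cannot be enlarged. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

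\begin{proposition}\label{p5}
Suppose Assumption 2 holds and $W$ has a tail of order $p$.
\begin{description}
\item (i) If $p\le2$, then for every law of $U$ and every $k=o(n)$,
\begin{equation}\label{size}
\E\hat\varphi_n=\Phi\Big(\frac{1-p}{p}\,\frac{\sqrt k}{\log(n/k)}-z_\alpha\Big)+o(1).
\end{equation}
\item (ii) If $p>2$ and $k=O((\log n)^{4/p})$, then $\E\hat\varphi_n\to\alpha$ for every law of $U$.
\item (iii) If $p>2$ and $k/(\log n)^{4/p}$ is unbounded, then there is a law of $U$ on $[0,1]$ for which $\limsup_n\E\hat\varphi_n=1$.
\end{description}
\end{proposition}

\section{Numerical illustration}

Fixed-$k$ theory predicts a null rejection probability of $\alpha$ for both normal and Laplace noise. The simulations in HW show rates near $\alpha$ for Laplace noise, and much lower rates for normal noise. Formula \eqref{size} accounts for this difference. Table 2 sets it beside the rates that they report for half-normal inefficiency. We have run no new simulations.

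\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\hline\hline
$n$&\multicolumn{3}{c}{100}&\multicolumn{3}{c}{1000}\\
$k$&10&20&50&10&20&50\\ \hline
Normal, Table 1 of HW&0.01&0.00&0.00&0.03&0.02&0.01\\
Normal, formula \eqref{size}&0.010&0.001&0.000&0.023&0.013&0.002\\
Laplace, Table 1 of HW&0.05&0.04&0.02&0.05&0.05&0.05\\
Laplace, formula \eqref{size}&0.05&0.05&0.05&0.05&0.05&0.05\\ \hline
\end{tabular}
\caption{Null rejection probabilities at $\alpha=0.05$.}
\end{table}

The banking application in HW has $n=6010$ and $k$ up to $100$, which exceeds $\log^2n\approx76$. Under normal noise, \eqref{size} gives about $0.002$ at $k=100$. For the tail studied here, the approximation error thus works against the rejections that they report.

\section{Concluding remarks}

For the noise distributions most used in SFA, the HW test controls asymptotic size with any $k=o(n)$, and letting $k$ grow makes it consistent. No second-order condition on the composed error is needed.

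These results are pointwise in the law of $U$, as are those of HW, and we make no claim of uniformity over that law. We also do not treat their comparison of the two tails, which depends on the upper tail of $U$.

\section*{References}
\begin{description}\small
\item Aigner, D., C. A. K. Lovell, and P. Schmidt (1977). Formulation and estimation of stochastic frontier production function models. \emph{Journal of Econometrics} 6, 21--37.
\item Arendarczyk, M., T. J. Kozubowski, and A. K. Panorska (2023). A computational approach to confidence intervals and testing for generalized Pareto index using the Greenwood statistic. \emph{REVSTAT} 21, 367--388.
\item de Haan, L., and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item D\k{e}bicki, K., J. Farkas, and E. Hashorva (2018). Extremes of randomly scaled Gumbel risks. \emph{Journal of Mathematical Analysis and Applications} 458. Theorem numbering as in arXiv:1312.7132.
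\item Falk, M., and F. Marohn (1993). Von Mises conditions revisited. \emph{Annals of Probability} 21, 1310--1328.
\item Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics} 42, 1957--1961.
\item Girard, S., G. Stupfler, and A. Usseglio-Carleve (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. \emph{Annals of Statistics} 49, 3358--3382.
\item Grimshaw, S. D. (1993). Computing maximum likelihood estimates for the generalized Pareto distribution. \emph{Technometrics} 35, 185--191.
\item Hashorva, E., A. G. Pakes, and Q. Tang (2010). Asymptotics of random contractions. \emph{Insurance: Mathematics and Economics} 47, 405--414.
\item Horrace, W. C., and C. F. Parmeter (2018). A Laplace stochastic frontier model. \emph{Econometric Reviews} 37, 260--280.
\item Horrace, W. C., and Y. Wang (2020). Nonparametric tests of tail behavior in stochastic frontier models. arXiv:2006.07780.
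\item Ji, T., L. Liu, Y. Wang, and J. Xing (2026). A simple and powerful diagnostic test for binary choice models. arXiv:2603.27881.
\item Marshall, A. W., I. Olkin, and F. Proschan (1967). Monotonicity of ratios of means and other applications of majorization. In O. Shisha, ed., \emph{Inequalities}. Academic Press.
\item M\"uller, U. K., and Y. Wang (2017). Fixed-$k$ asymptotic inference about tail properties. \emph{Journal of the American Statistical Association} 112.
\item Neves, C., and M. I. Fraga Alves (2007). Semi-parametric approach to the Hasofer--Wang and Greenwood statistics in extremes. \emph{TEST} 16, 297--313.
\item Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer.
\item Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.
\end{description}

\appendix
\section*{Appendix}
\section{Proofs}

A shift of $U$ only shifts $Z$, so we assume that $\P(U\le\varepsilon)>0$ for every $\varepsilon>0$. By passing to subsequences, we may assume that $k$ is either fixed or tends to infinity. The constant $C$ may change from line to line.

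Since $\bar F_Z(t)=\E\bar F(t+U)$, the law of $U$ given $Z>t$ is
\[
\P_t(du)=\bar F(t+u)\,\P(U\in du)/\bar F_Z(t).
\]
We write $\E_t$ and $\Var_t$ for its mean and variance operators. The weight is nonincreasing in $u$, so $\P_t(U\le u)\ge\P(U\le u)$. In particular, the laws $\P_t$ are tight.

\subsubsection*{Proof of Proposition \ref{p1}}

We use the following standard facts (de Haan and Ferreira, 2006, Section 1.2 and Theorem 2.1.1; Resnick, 1987, Chapter 1). Statement \eqref{fixed} is equivalent to $F_Z\in\mathcal D(G_\xi)$. For $\xi>0$, this means that $\bar F_Z$ is regularly varying with index $-1/\xi$. A law $F$ with infinite upper endpoint is in $\mathcal D(G_0)$ if and only if $\bar F(t+xa(t))/\bar F(t)\to e^{-x}$ for all $x\ge0$ and some function $a>0$. In that case one may take $a=\mu$, the convergence is uniform in $x\ge0$, and
\begin{equation}\label{sn}
\mu(t+x\mu(t))/\mu(t)\to1\quad\text{locally uniformly in }x\in\mathbb R.
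\end{equation}

If $\xi>0$, then $\bar F(t+u)/\bar F(t)\to1$ for each $u$, and bounded convergence gives $\bar F_Z\sim\bar F$. Now let $\xi=0$.

\emph{Sufficiency.} For $x\ge0$,
\[
\frac{\bar F_Z(t+x\mu(t))}{\bar F_Z(t)}=\E_t\Big[\frac{\bar F(t+U+x\mu(t))}{\bar F(t+U)}\Big].
\]
It suffices to show that $\mu(t+U)/\mu(t)\to1$ in $\P_t$-probability. Along a sequence of $t$ on which $\mu(t)$ is bounded away from zero, this follows from tightness and \eqref{sn}. Along a sequence on which $\mu(t)\to0$, condition \eqref{osc} gives $\mu(t+\varepsilon)\to0$ for all small $\varepsilon>0$. Hence
\[
\P_t(U>2\varepsilon)\le\frac{\bar F(t+2\varepsilon)}{\P(U\le\varepsilon)\bar F(t+\varepsilon)}\to0,
\]
and \eqref{osc} yields the claim. Every sequence has a subsequence of one of these two kinds.

\emph{Necessity.} If \eqref{osc} fails, there are $s_j\to\infty$ and $d_j\to0$, with $0<d_j\le1/2$, such that $\mu(s_j+d_j)/\mu(s_j)$ is bounded away from $1$. By \eqref{sn}, $d_j/\mu(s_j+d_j)\to\infty$. So $\mu(s_j+d_j)\to0$, and $\bar F(s_j+u)/\bar F(s_j+d_j)\to0$ for each $u>0$.

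Put $u_j=2^{-j}$ and $w_1=1$, and thin the sequence recursively. Given $w_j$, choose the $j$th pair so far out that
\[
\bar F(s_j+u_j)\le c_j/j,\qquad\text{where }c_j=w_j\bar F(s_j+d_j),
\]
and set $w_{j+1}=c_j/(2j)\le w_j/2$. Place mass $w_j$ at $u_j+d_j$, and mass $c_j/\bar F(s_j)\le w_j$ at $u_j$. The total mass is at most $4$. Let $U$ have the normalized law.

Take $t=s_j-u_j$ and integrate $\bar F(t+u)$ against the unnormalized measure. Each of the two atoms of stage $j$ contributes $c_j$. Earlier atoms lie in $[2u_j,1]$ and contribute at most $4c_j/j$. Later atoms contribute at most $4w_{j+1}=2c_j/j$. Thus, uniformly in $y\ge0$,
\[
\bar F_Z(t+y)/\bar F_Z(t)=\tfrac12e^{-y/\mu(s_j)}+\tfrac12e^{-y/\mu(s_j+d_j)}+o(1).
\]
Suppose $F_Z\in\mathcal D(G_0)$ with auxiliary function $a$, and take $y=a(t)$ and $y=2a(t)$. The two numbers $e^{-a(t)/\mu(s_j)}$ and $e^{-a(t)/\mu(s_j+d_j)}$ then have mean tending to $e^{-1}$ and mean square tending to $e^{-2}$. Both therefore tend to $e^{-1}$, so $\mu(s_j+d_j)/\mu(s_j)\to1$. This is a contradiction. $\blacksquare$

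\subsubsection*{Proof of Proposition \ref{p2}}

Let $Q$ be the generalized inverse of $-\log\bar F_Z$. Where the derivatives exist, put
\[
\eta=(1/h_Z)',\qquad\gamma(\tau)=\eta(Q(\tau))=Q''(\tau)/Q'(\tau).
\]
Set $\tau_n=\log(n/k)$, $t_n=Q(\tau_n)$ and $\sigma_n=Q'(\tau_n)=1/h_Z(t_n)$. By R\'enyi's representation we may write
\[
Z_{(k)}=Q(\tau^*),\qquad Z_{(j)}=Q(\tau^*+E_{(j)}),\quad j\le m.
\]
Here $\tau^*=\tau_n+O_p(k^{-1/2})$ is the $k$th largest of $n$ standard exponential variables. The $E_{(j)}$ are the decreasing order statistics of i.i.d.\ standard exponential variables $E_1,\dots,E_m$, independent of $\tau^*$. When $\gamma$ exists on $[\tau^*,\infty)$,
\begin{equation}\label{rep}
\frac{S_j}{Q'(\tau^*)}=g(E_{(j)}),\qquad
g(x)=\int_0^x\exp\Big(\int_0^s\gamma(\tau^*+r)\,dr\Big)ds.
\end{equation}
The differences $V_j-V_k$ are proportional to a vector of the same form with $g=v_\xi$.

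The first lemma describes the effect of $U$ on $\gamma$.

\begin{lemma}\label{l1}
Suppose Assumption 1 holds, and let $\tau\to\infty$.
\begin{description}
\item (a) Under Assumption 3, $\gamma(\tau)\to0$, and $\gamma(\tau)\le0$ eventually.
\item (b) Let $W$ have a tail of order $p$. If $p=1$, then $\gamma(\tau)=0$ eventually. If $p\le2$ and $p\ne1$, then $\gamma(\tau)\sim(1-p)/(p\tau)$. If $p>2$, then $\gamma(\tau)=o(\tau^{-2/p})$.
\item (c) In the model of Proposition \ref{p2}(iv), $\gamma(\tau)-1/\nu\sim c'e^{-2\tau/\nu}$ for some $c'\ne0$.
\end{description}
\end{lemma}

\noindent\emph{Proof.} In each case $f$ and $f'=(h'-h^2)\bar F$ are bounded and continuous on a half-line. Differentiating under the expectation gives the familiar identities for the hazard of a mixture,
\begin{equation}\label{mix}
h_Z(t)=\E_th(t+U),\qquad
\eta(t)=\frac{\Var_th(t+U)-\E_th'(t+U)}{h_Z(t)^2}.
\end{equation}
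If $h\ge\lambda>0$ on $[t,\infty)$, the bound $\bar F_Z(t)\ge\P(U\le\varepsilon)\bar F(t+\varepsilon)$ gives, for $r>0$,
\begin{equation}\label{mom}
\E_tU^r\le(2\varepsilon)^r+\sup_{u>2\varepsilon}u^re^{-\lambda u/2}\big/\P(U\le\varepsilon).
\end{equation}
Hence $\E_tU^r=O(1)$ if $\liminf h>0$, and $\E_tU^r\to0$ if $h\to\infty$.

(a) Eventually $h$ is positive and nondecreasing, and $h'$ is bounded. If $h\to\infty$, then $\E_tU^2\to0$. Otherwise $h'(t)\le C\{h(t+1)-h(t)\}\to0$. In both cases $h'(t)\E_tU^2\to0$ and $h'/h^2\to0$. Now
\[
\Var_th(t+U)\le\E_t\{h(t+U)-h(t)\}^2\le C^2h'(t)^2\,\E_tU^2=o(1)\,h'(t),
\]
whereas $\E_th'(t+U)\ge h'(t)\P(U\le1)/C$. By \eqref{mix}, $-Ch'(t)/h(t)^2\le\eta(t)\le0$ for large $t$.

(b) The case $p=1$ is immediate from \eqref{mix}. For $p\ne1$, the ratios $h(t+u)/h(t)$ and $h'(t+u)/h'(t)$ tend to $1$ locally uniformly in $u\ge0$. They are bounded by $C(1+u)^p$ if $p>1$, and by $C$ if $p<1$. Tightness, together with \eqref{mom} when $p>1$, gives
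\[
h_Z(t)\sim h(t),\qquad\E_th'(t+U)\sim h'(t),\qquad-\log\bar F_Z(t)\sim ct^p/p.
\]
If $p>1$, then $\Var_th(t+U)\le Ch'(t)^2\E_t[U^2(1+U)^{2p}]=o(h'(t)^2)$. Therefore
\[
\eta(t)=\frac{1-p+o(1)}{ct^p}+o(t^{-2}),
\]
which proves the claims for $p>1$.

If $p<1$, then $h\to0$, so $\bar F_Z\sim\bar F$ by bounded convergence. Eventually $(1/h)'\le1/2$, and then $\bar F(t+u)/\bar F(t)\le(1+uh(t)/2)^{-2}$. It follows that $\E_tU^2\le C/h(t)^2$, and $\Var_th(t+U)\le Ch'(t)^2/h(t)^2=o(|h'(t)|)$. Again $\eta(t)\sim(1-p)/(ct^p)$.

(c) The Student tail is
\[
\bar F(t)=c_\nu t^{-\nu}\Big(1-\frac{\nu^2(\nu+1)}{2(\nu+2)t^2}+O(t^{-4})\Big),
\]
and this expansion may be differentiated twice. Put $s=t+\E U$. Since $U\ge0$, Taylor's formula and dominated convergence give, for $a>0$,
\[
\E(t+U)^{-a}=s^{-a}\{1+a(a+1)\Var U/(2s^2)+o(s^{-2})\}.
\]
Apply this to $\bar F$, $\bar F'$ and $\bar F''$. Up to relative errors $o(s^{-2})$, the function $\bar F_Z$ and its first two derivatives agree with $c_\nu(s^{-\nu}+Bs^{-\nu-2})$ and its derivatives, where
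\[
B=\frac{\nu(\nu+1)}2\Big(\Var U-\frac\nu{\nu+2}\Big)\ne0.
\]
Thus $\eta=\bar F_Z\bar F_Z''/(\bar F_Z')^2-1=1/\nu+(2B/\nu^2+o(1))s^{-2}$, and $e^{-\tau}\sim c_\nu s^{-\nu}$. $\blacksquare$

\medskip
The next lemma is of the type studied by Falk and Marohn (1993). We prove the version that we need.

\begin{lemma}\label{l2}
Suppose $\gamma$ is continuous for large $\tau$ and tends to $\xi\ge0$. Put $\delta=\gamma-\xi$.
\begin{description}
\item (a) If $\sqrt k\sup_{\tau\ge\tau_n-1}|\delta(\tau)|\to0$, then $\Delta_n\to0$.
\item (b) If $\delta(\tau+r)/\delta(\tau)\to e^{\rho r}$ locally uniformly in $r$ for some $\rho$, and $\sqrt k\,\delta(\tau_n)\not\to0$, then $\Delta_n^*\not\to0$.
\end{description}
\end{lemma}

\noindent\emph{Proof.} (a) Take $K=1$ if $k\to\infty$, and take $K$ arbitrarily large if $k$ is fixed. Then $\varepsilon=\sup_{\tau\ge\tau_n-K}|\delta(\tau)|$ is $o(k^{-1/2})$. For $x\ge-K$ define
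\[
G(x)=\{Q(\tau_n+x)-t_n\}/\sigma_n,\qquad\psi=v_\xi^{-1}\circ G.
\]
We have $|\log G'(x)-\xi x|\le\varepsilon|x|$. By integration, $1+\xi G(x)$ lies between $e^{(\xi-\varepsilon)x}$ and $e^{(\xi+\varepsilon)x}$ for $x\ge0$, and equals $e^{\xi x}+O(\varepsilon)$ on $[-K,0]$. So $\psi$ is well defined for large $n$, $\psi(0)=0$, and $\psi'=G'/(1+\xi G)$ satisfies
\begin{equation}\label{psi}
|\log\psi'(x)|\le C_K\varepsilon(1+|x|).
\end{equation}
Write $Z_{(j)}=Q(\tau_n+x_j)$ and $x_j^\circ=-\log(\Gamma_j/k)$. The vector $(v_\xi(x_j^\circ))_j$ is a nonrandom location and scale transform of $\mathbf V_+$. It therefore suffices to compare $(\psi(x_j))_j$ with $(x_j^\circ)_j$. We may discard the event $|x_k|>K$, whose limiting probability is zero or arbitrarily small.

The densities of $\sqrt k\,x_k$ and $\sqrt k\,x_k^\circ$ converge locally uniformly to a common density. For fixed $k$ this is immediate from the beta density. For $k\to\infty$ it follows from Stirling's formula, and the limit is standard normal. By \eqref{psi} and Scheff\'e's lemma, the distance between the laws of $\psi(x_k)$ and $x_k^\circ$ is negligible.

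Given $x_k^\circ$, the differences $x_j^\circ-x_k^\circ$ are $m$ ordered standard exponential variables. Given $x_k=x$, the differences $\psi(x_j)-\psi(x_k)$ are $m$ ordered copies of $\chi(E_1)$, where $\chi(z)=\psi(x+z)-\psi(x)$. The Kullback--Leibler divergence of $\chi(E_1)$ from $E_1$ is
\[
\E[\chi(E_1)-E_1-\log\chi'(E_1)]=\E[\chi'(E_1)-1-\log\chi'(E_1)]\le C_K\varepsilon^2,
\]
by integration by parts and \eqref{psi}. Pinsker's inequality bounds the conditional distance by $C_K\sqrt k\,\varepsilon\to0$.

(b) Pass to a subsequence on which $\sqrt k\,|\delta(\tau_n)|\to\lambda\in(0,\infty]$. Then $k\to\infty$. Let $E'$ and $E''$ be the sample quantiles of $E_1,\dots,E_m$ of orders $1-e^{-1}$ and $1-e^{-2}$. They tend to $1$ and $2$. The statistic $R=\log\{g(E'')/g(E')\}$ is a function of $\mathbf Z_+^*$. The same function of $\mathbf V_+^*$ has the law of $R^\circ=\log\{v_\xi(E'')/v_\xi(E')\}$, which is asymptotically normal at rate $\sqrt k$. Expanding \eqref{rep} gives
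\[
R-R^\circ=\delta(\tau_n)\{\kappa(2)-\kappa(1)+o_p(1)\},\qquad
\kappa(x)=\frac{\int_0^xe^{\xi s}\int_0^se^{\rho r}\,dr\,ds}{\int_0^xe^{\xi s}\,ds}.
\]
The function $\kappa$ is a running average of a strictly increasing function, so $\kappa(2)>\kappa(1)$. On the scale $k^{-1/2}$, the laws of $R$ and $R^\circ$ thus differ by a nonzero, possibly infinite, shift. $\blacksquare$

\medskip
We now combine Lemmas \ref{l1} and \ref{l2}. Part (i) is immediate. For (ii), $\sqrt k/\log(n/k)\to0$ is equivalent to $k=o(\log^2n)$. For (iv), $\sqrt k(k/n)^{2/\nu}\to0$ is equivalent to $k=o(n^{4/(\nu+4)})$.

In (iii), $k=O((\log n)^{4/p})$ implies $\sqrt k\,\tau_n^{-2/p}=O(1)$, which gives sufficiency. Necessity follows from Proposition \ref{p5}(iii) with $\mathbf X_i=0$, which gives $\limsup\Delta_n^*\ge1-\alpha$. The proof of that statement does not use Proposition \ref{p2}. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{p3}}

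For (i), $\max_i|\hat Z_i-Z_i|=O_p(n^{1/q-1/2})=o_p(a_n)$, because $a_n$ is regularly varying with index $\xi\ge0$. No order statistic moves by more than this amount. Part (ii) rests on the following lemma, in which $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{l3}
Suppose Assumption 2 holds, $f$ exists and is bounded on a right half-line, and $\gamma\to\xi\ge0$. Then $\|\hat{\mathbf S}-\mathbf S\|=o_p(\sigma_n)$ for every $k=o(n)$.
\end{lemma}

\noindent\emph{Proof.} Put $\pi_n=k/n$. Since $(\log Q')'\to\xi\ge0$, for each $\varepsilon>0$ we have
\begin{equation}\label{scale}
\sigma_n\ge\pi_n^\varepsilon\quad\text{for large }n.
\end{equation}
It suffices to work on the event $\|\hat\beta-\beta_0\|\le M/\sqrt n$ for fixed $M$. There $|\hat Z_i-Z_i|\le r_i:=M\|\mathbf X_i\|/\sqrt n$, and $\max_ir_i=o_p(\sigma_n)$ by \eqref{scale}. This settles the case of fixed $k$, so let $k\to\infty$.

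Put $c_1=1/(2+2\xi)$. As $(1/h_Z)'\to\xi$, we have $\sigma_n/t_n\to\xi$, and hence $t_n-c_1\sigma_n\to\infty$. Moreover $1/h_Z(t_n+x\sigma_n)=\sigma_n(1+\xi x+o(1))$ uniformly for $|x|\le c_1$. It follows that
\begin{equation}\label{loc}
\bar F_Z(t)\le C\pi_n,\qquad f_Z(t)\le C\pi_n/\sigma_n\qquad\text{for }|t-t_n|\le c_1\sigma_n,
\end{equation}
and that $f_Z(t)\sim\pi_n/\sigma_n$ when $t-t_n=o(\sigma_n)$.

\emph{The threshold.} Let $N(t)$ and $\hat N(t)$ count the errors and the residuals above $t$. Fix $x\in\mathbb R$ and let $t=t_n+x\sigma_n/\sqrt k$. Outside an event of vanishing probability,
\[
|\hat N(t)-N(t)|\le J:=\#\{i:|Z_i-t|\le\min(r_i,c_1\sigma_n/2)\}.
\]
Choose $b\in(2,q)$. Independence of $W$ from $(\mathbf X,U)$, H\"older's inequality and the boundedness of $f$ give
\begin{align*}
\E J&=n\int_{|s|\le c_1\sigma_n/2}\E\big[f(t+s+U_1)\mathbf 1\{r_1\ge|s|\}\big]\,ds\\
&\le Cn\int_{|s|\le c_1\sigma_n/2}f_Z(t+s)^{1-1/b}\,\P(r_1\ge|s|)^{1/b}\,ds\\
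&\le C\sqrt n\,(\pi_n/\sigma_n)^{1-1/b}
=C\sqrt k\,\pi_n^{1/2-1/b}\sigma_n^{-(1-1/b)}=o(\sqrt k).
\end{align*}
The last line uses \eqref{scale}, \eqref{loc} and $\int_0^\infty\P(\|\mathbf X_1\|\ge v)^{1/b}dv<\infty$.

Let $B_n=(N(t_n)-k)/\sqrt k$, which is $O_p(1)$. The difference $N(t_n)-N(t)$ has mean $(x+o(1))\sqrt k$ and variance $O(\sqrt k)$. So both $(N(t)-k)/\sqrt k$ and $(\hat N(t)-k)/\sqrt k$ equal $B_n-x+o_p(1)$.

Now $Z_{(k)}>t$ if and only if $N(t)\ge k$, and likewise for the residuals. Apply this on a fine finite grid of $x$, as in Ghosh (1971). Both $\sqrt k(Z_{(k)}-t_n)/\sigma_n$ and $\sqrt k(\hat Z_{(k)}-t_n)/\sigma_n$ then equal $B_n+o_p(1)$. Hence
\begin{equation}\label{thr}
\sqrt k\,|\hat Z_{(k)}-Z_{(k)}|=o_p(\sigma_n).
\end{equation}

\emph{The values above the threshold.} Let $I=\{i:Z_i>t_n-c_1\sigma_n\}$. By \eqref{loc}, $|I|=O_p(k)$. Outside an event of vanishing probability, $I$ contains the indices of the $k$ largest errors and of the $k$ largest residuals. Sorting does not increase Euclidean distance, so
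\[
\|\hat{\mathbf Z}_+-\mathbf Z_+\|^2\le\sum_{i\in I}r_i^2
\le\frac{M^2}n|I|^{1-2/q}\Big(\sum_{i=1}^n\|\mathbf X_i\|^q\Big)^{2/q}
=O_p(\pi_n^{1-2/q}).
\]
This is $o_p(\sigma_n^2)$ by \eqref{scale}. Together with \eqref{thr}, it proves the lemma. $\blacksquare$

\medskip
By Lemma \ref{l1}, Lemma \ref{l3} applies to each model in Proposition \ref{p2}. By \eqref{rep}, $\sqrt k\,\sigma_n/\|\mathbf S\|=O_p(1)$. Thus $\|\hat{\mathbf S}-\mathbf S\|/\|\mathbf S\|=o_p(k^{-1/2})$, which gives the bound on the angle. When $\Delta_n^*\to0$, a maximal coupling makes $\mathbf Z_+^*=\mathbf V_+^*$ with probability tending to one. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{p4}}

We compare $T$ with the standardized Greenwood statistic
\[
D(\mathbf y)=\sqrt m\Big(\frac{M_2}{2M_1^2}-1\Big),\qquad M_r=M_r(\mathbf y)=\frac1m\sum_jy_j^r.
\]
For $\mathbf E=(E_1,\dots,E_m)$, the delta method gives $D(\mathbf E)\overset d\to N(0,1)$. Let $\Psi(d)=\int_0^\infty\exp(ud-u^2/2)\,\mathrm du$. This is a continuous increasing bijection from $[-\infty,\infty]$ to $[0,\infty]$.

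\begin{lemma}\label{l4}
Let $m\to\infty$, and let $\mathbf y\in[0,\infty)^m$ be nonrandom.
\begin{description}
\item (a) If the empirical law of $\mathbf y$ tends to the standard exponential law, $M_4=O(1)$, and $D(\mathbf y)\to d\in[-\infty,\infty]$, then $\sqrt m\,T(\mathbf y)\to\Psi(d)$.
\item (b) If the empirical law of $\mathbf y$ tends to the law of $v_\xi(E_1)$ with $\xi>0$, then $T(\mathbf y)\to\infty$.
\end{description}
\end{lemma}

\noindent\emph{Proof.} (a) By uniform integrability, $M_r\to r!$ for $r=1,2,3$. Rescale so that $M_1=1$. Put
\[
A(\theta)=\frac1m\sum_j\log(1+\theta y_j)\le\theta,\qquad
\ell(\theta)=\log\frac\theta{A(\theta)}-A(\theta).
\]
Up to a constant, $\ell$ is the usual generalized Pareto profile log likelihood per observation (Grimshaw, 1993). In \eqref{T}, substitute $s=\theta/\zeta$ and then $\zeta=A(\theta)/r$. This gives
\begin{equation}\label{prof}
T=\frac m{m-1}\int_0^\infty e^{m\ell(\theta)}\,\frac{A(\theta)}\theta\,\P\{R_m>A(\theta)\}\,d\theta,
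\end{equation}
where $R_m$ is gamma with shape $m-1$ and rate $m$. We split the integral into three ranges.

First let $\theta\ge e^{14}$. Eventually at least three quarters of the $y_j$ exceed $1/5$, so $A(\theta)\ge\frac34\log(\theta/5)>1$. Chernoff's bound gives $\P(R_m>A)\le e^{-m(A-1-\log A)}$. The integrand is therefore at most $e^{m(\log\theta-2A+1)}\le\theta^{-m/4}$, and this range contributes an exponentially small amount.

Next let $\theta_0\le\theta\le e^{14}$, for a fixed $\theta_0>0$. Here $A$ converges uniformly to $A_0(\theta)=\E\log(1+\theta E_1)$. The limit of $-\ell(\theta)$ is the Kullback--Leibler divergence of the standard exponential law from the density $(\theta/A_0)(1+\theta y)^{-1-1/A_0}$. This is continuous and strictly positive, so the contribution is again exponentially small.

Finally, for $\theta\le\theta_0$ with $\theta_0$ small, Taylor's formula gives
\[
\ell(\theta)=\frac{\theta D(\mathbf y)}{\sqrt m}-\theta^2\Big(\frac{M_3}3-\frac{M_2^2}8-\frac{M_2}2\Big)+O(\theta^3),
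\]
uniformly in $m$. The bracket tends to $1/2$. Choose $\theta_0$ so that, eventually, $\ell(\theta)\le\theta D/\sqrt m-\theta^2/4$ on this range, and put $\theta=u/\sqrt m$. For each $u>0$, the integrand in \eqref{prof} tends to $\exp(ud-u^2/2)$. Dominated convergence if $d<\infty$, and Fatou's lemma if $d=\infty$, finish the proof.

(b) Write $T=c_m\int_0^1\int_0^\infty e^{m\Lambda(\zeta,s)}s^{-1}\,ds\,d\zeta$, where $c_m=m^me^{-m}/(m-1)!\to\infty$ and
\[
\Lambda(\zeta,s)=1+\log(sM_1)-\Big(1+\frac1\zeta\Big)\frac1m\sum_j\log(1+\zeta sy_j).
\]
It suffices to find a fixed open set on which $\Lambda$ is eventually positive. By passing to subsequences, assume $M_1\to L\le\infty$.

If $L<\infty$, Fatou's lemma gives $\xi<1$ and $L\ge1/(1-\xi)$. The logarithms are uniformly integrable, so $\Lambda$ converges locally uniformly to a continuous limit. At $(\xi,1)$ this limit is $\log L-\xi\ge-\log(1-\xi)-\xi>0$.

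If $L=\infty$, choose $K$ such that eventually at most one sixth of the $y_j$ exceed $K$. For those, use $\log(1+y_j)\le\log(1+M_1)+y_j/M_1$. Then $m^{-1}\sum_j\log(1+y_j)\le C+\frac16\log(1+M_1)$. On $[1/2,1]^2$ we obtain $\Lambda\ge\frac12\log M_1-C\to\infty$. $\blacksquare$

\medskip
Applying Lemma \ref{l4}(a) to $\mathbf E$, with the extended continuous mapping theorem, shows that
\begin{equation}\label{cv}
\sqrt m\,\mathrm{cv}(k,\alpha)\to\Psi(z_\alpha).
\end{equation}
The next two steps require only that $\gamma\to0$ and that Lemma \ref{l3} applies. By Lemma \ref{l1}, this is so under Assumption 3 and for tails of any order $p$. Put $\mathbf y=\mathbf S/Q'(\tau^*)$ and $\hat{\mathbf y}=\hat{\mathbf S}/Q'(\tau^*)$. Since $Q'(\tau^*)/\sigma_n\to1$ in probability, $\|\hat{\mathbf y}-\mathbf y\|=o_p(1)$.

\emph{Step 1: fixed $k$.} By \eqref{rep}, $\hat{\mathbf y}$ converges in distribution to $(E_{(j)})_j$. On the open simplex $\{M_1=1,\ y_j>0\}$, the function $T$ is an integral of strictly convex functions. It is finite almost everywhere, because it is a likelihood ratio. It is therefore finite, continuous and strictly convex there, and its level sets have measure zero. Hence $\E\hat\varphi_n\to\alpha$.

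\emph{Step 2: $k\to\infty$.} There are $\varepsilon_n\to0$ such that, with probability tending to one, $xe^{-\varepsilon_nx}\le g(x)\le xe^{\varepsilon_nx}$ for all $x\ge0$. So the empirical law of $\mathbf y$ and its first four moments converge in probability to those of $E_1$. The same holds for $\hat{\mathbf y}$.

By the Cauchy--Schwarz inequality, $M_r(\hat{\mathbf y})-M_r(\mathbf y)=o_p(m^{-1/2})$ for $r=1,2$. Thus $D(\hat{\mathbf y})=D(\mathbf y)+o_p(1)$. Apply Lemma \ref{l4}(a) along subsequences on which $D(\mathbf y)$ converges in distribution in $[-\infty,\infty]$. With \eqref{cv}, this gives for every $\varepsilon>0$
\begin{equation}\label{red}
\P\{D(\mathbf y)>z_\alpha+\varepsilon\}-o(1)\le\E\hat\varphi_n\le\P\{D(\mathbf y)>z_\alpha-\varepsilon\}+o(1).
\end{equation}

\emph{Part (i).} By Lemma \ref{l1}(a), $g$ is concave with probability tending to one. Then $g(E_{(j)})/E_{(j)}$ is nondecreasing in $j$, so that
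\[
\frac{\sum_{j\le l}g(E_{(j)})}{\sum_{j\le m}g(E_{(j)})}\le\frac{\sum_{j\le l}E_{(j)}}{\sum_{j\le m}E_{(j)}},\qquad l\le m.
\]
Karamata's inequality for the square function gives $D(\mathbf y)\le D(\mathbf E)$. This majorization is due to Marshall et al.\ (1967); see Arendarczyk et al.\ (2023) for related monotonicity of the Greenwood statistic. Step 1 and \eqref{red} now prove (i).

\emph{Part (ii).} By Proposition \ref{p1}, $Q(\tau+x)/Q(\tau)\to e^{\xi x}$ locally uniformly. The empirical law of $S_j/(\xi Z_{(k)})$ therefore converges in probability to the law of $v_\xi(E_1)$. The same holds for $\hat S_j/(\xi Z_{(k)})$, because $\max_i|\hat Z_i-Z_i|=o_p(1)$ and $Z_{(k)}\to\infty$ in probability. Lemma \ref{l4}(b) and \eqref{cv} complete the proof. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{p5}}

Step 1 above covers fixed $k$, so let $k\to\infty$. We first expand $D(\mathbf y)$. Suppose that, for some positive $\omega_n\to0$ and some $b\in\mathbb R$,
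\begin{equation}\label{dr}
\sup_{r\ge-1}|\gamma(\tau_n+r)|=O(\omega_n),\qquad
\gamma(\tau_n+r)/\omega_n\to b\ \text{ locally uniformly in }r\ge-1.
\end{equation}
Uniformly over $|\tau^*-\tau_n|\le1$, equation \eqref{rep} gives, for each $x\ge0$,
\[
\{g(x)-x\}/\omega_n\to bx^2/2,\qquad\{g(x)^2-x^2\}/\omega_n\to bx^3.
\]
For large $n$, both ratios are bounded in absolute value by $C(1+x^3)e^{x/2}$, which is integrable against $e^{-x}$. Condition on $\tau^*$. Dominated convergence, Markov's inequality and the law of large numbers give
\[
M_1(\mathbf y)-M_1(\mathbf E)=\omega_n\{b+o_p(1)\},\qquad
M_2(\mathbf y)-M_2(\mathbf E)=\omega_n\{6b+o_p(1)\}.
\]
The gradient of $M_2/(2M_1^2)$ at $(1,2)$ is $(-2,1/2)$. By the mean value theorem,
\begin{equation}\label{drift}
D(\mathbf y)=D(\mathbf E)+\sqrt m\,\omega_n\{b+o_p(1)\}.
\end{equation}

\emph{Parts (i) and (ii).} If $p=1$, then $D(\mathbf y)=D(\mathbf E)$ with probability tending to one. If $p\le2$ and $p\ne1$, Lemma \ref{l1}(b) gives \eqref{dr} with $\omega_n=1/\tau_n$ and $b=(1-p)/p\ne0$. Apply \eqref{red} and \eqref{drift} along subsequences on which $\sqrt m\,\omega_n$ converges in $[0,\infty]$. This proves \eqref{size}.

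If $p>2$, then \eqref{dr} holds with $\omega_n=\tau_n^{-2/p}$ and $b=0$. Under the condition in (ii), $\sqrt m\,\omega_n=O(1)$, so the drift vanishes.

\emph{Part (iii).} We construct $U$ so that, for infinitely many $n$, two neighboring atoms are equally likely given that $Z$ exceeds the threshold. Restrict $n$ to an infinite set on which $k/(\log n)^{4/p}\to\infty$. Let $u_j=2^{-j}$ for $j\ge0$, let $\varepsilon_j=8^{-j}$, and let $w_1=1/4$.

Suppose $w_j$ has been chosen. For large $n$, define $z$ and $w$ by
\[
2w_j\bar F(z+u_j)=k/n,\qquad w\,\bar F(z+u_{j+1})=w_j\bar F(z+u_j).
\]
As $n\to\infty$, we have $z\to\infty$ and $z^p=O(\log n)$, so $\sqrt k/z^2\to\infty$. Also $w\to0$, because $h\to\infty$. We can therefore choose $n=n_j$, larger than all earlier choices, so that $z_j=z$ and $w_{j+1}=w$ satisfy
\begin{description}
\item (a) $\sqrt k\,u_j^2/z_j^2\ge j$ and $z_j^{p-2}u_j^2\ge j$;
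\item (b) $\bar F(t+u_{j-1})\le\varepsilon_jw_j\bar F(t+u_j)$ for all $t\ge z_j-1$;
\item (c) $w_{j+1}\le w_j/2$ and, if $j\ge2$, $w_{j+1}\le\varepsilon_{j-1}w_{j-1}\bar F(z_{j-1}+2)$.
\end{description}
The second requirement in (a) is where $p>2$ is used. Let $\P(U=u_j)=w_j$ for $j\ge1$, and put the remaining mass at $u_0=1$.

By (b) at stage $j$ and (c) at stage $j+1$,
\[
\P_t(U>u_j)\le\varepsilon_j\ \text{ for }t\ge z_j-1,\qquad
\P_t(U<u_{j+1})\le2\varepsilon_j\ \text{ for }t\le z_j+1.
\]
From now on take $n=n_j$. These bounds give $\bar F_Z(z_j)\sim k/n$. Since $h_Z\sim h$, it follows that $Q(\tau_n+r)=z_j+O(z_j^{1-p})$ locally uniformly in $r$. At such points $t$,
\[
\log\frac{\P_t(U=u_{j+1})}{\P_t(U=u_j)}=\int_{z_j}^t\{h(s+u_j)-h(s+u_{j+1})\}\,ds=O(1/z_j).
\]
Both atoms thus have probability $1/2+o(1)$. As $\varepsilon_j=o(u_j^2)$, we get $\Var_tU\sim u_j^2/16$ at these points. For all $t\ge z_j-1$ we have $\Var_tU\le u_j^2+\varepsilon_j\le2u_j^2$.

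Next, $h'(t+u)/h'(t)\to1$ uniformly for $u\in[0,1]$. Writing a variance as half the mean squared difference of two independent copies gives $\Var_th(t+U)\sim h'(t)^2\Var_tU$. By \eqref{mix},
\[
\eta(t)=\{(p-1)^2+o(1)\}\,t^{-2}\Var_tU+O(t^{-p}).
\]
Let $\omega_n=u_j^2/z_j^2$. By (a), $z_j^{-p}=o(\omega_n)$ and $\sqrt m\,\omega_n\to\infty$. So \eqref{dr} holds along $n_j$ with $b=(p-1)^2/16>0$. By \eqref{drift}, $D(\mathbf y)\to\infty$ in probability, and \eqref{red} gives $\E\hat\varphi_{n_j}\to1$. $\blacksquare$

\end{document}
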